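# Exact Global Stability Limits and Input-State Gains for Three-Dimensional Rotating Shear Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the response of rotating shear flows between no-slip walls to three-dimensional perturbations and body forces of arbitrary size. No invariance in the streamwise direction is assumed. For an open set of flows, we prove that global exponential stability, finiteness of the induced $\mathcal L^2$-norm and exponential input-to-state stability (ISS) are each equivalent to linear stability. Near the stability limit, the induced $\mathcal L^2$-norm of the Navier–Stokes equations equals that of their linearization. The proof uses storage functionals that add a saturating local density to the kinetic energy. It is uniform in the periods and covers unbounded layers. The open set contains rotating Couette flow for an interval of rotation numbers around $1/2$, and Taylor–Couette flow for an open set of radius and rotation ratios.

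## I. INTRODUCTION

Three Reynolds numbers describe the stability of a laminar flow. Below $Re_E$ the energy of every perturbation decays monotonically, below $Re_G$ every perturbation eventually decays, and below $Re_L$ infinitesimal perturbations decay [2]. The first and the last are given by eigenvalue problems. The global limit $Re_G$ lies between them and is rarely known unless they coincide. Busse [3] found such a coincidence in rotating Couette flow at the rotation number $Ro=1/2$; see also von Wahl [4]. At the neighbouring values of $Ro$, one has $Re_E<Re_L$.

For streamwise constant perturbations, this gap can be closed by weighting the velocity components differently, as in Joseph and Hung [5]. For three-dimensional perturbations, a weighted energy is not conserved by the nonlinearity, and such functionals give stability only to small perturbations [6]. Goulart and Chernyshenko [7] proposed polynomial functionals of higher degree. With these, Huang et al. [8] computed the exact limit for streamwise constant perturbations of a fully periodic version of rotating Couette flow, in a range of rotation numbers. Quartic functionals have since been used to pass $Re_E$ in two-dimensional channel flows of fixed period [9]–[11]. These last results do not determine $Re_G$.

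Ahmadi, Valmorbida and Papachristodoulou [1] used weighted energies as storage functionals for forced flows, and the method was developed further in [12]. They obtain matrix inequalities that imply exponential stability, bounds on induced $\mathcal L^2$-norms, and ISS. These conditions are only sufficient, and both the perturbation and the force must be invariant in one direction. For rotating Couette flow, the stability inequality of [1] is feasible when $Re\le C_P/\sqrt{Ro(1-Ro)}$, where $C_P\le\pi^2/4$ is a Poincaré constant.

In this paper we remove the invariance assumption and obtain necessary and sufficient conditions, for all flows whose rotation number, curvature and velocity profile are close to those of Busse's flow. For rotating Couette flow in an infinite layer with $Ro$ near $1/2$, the result is
$$Re_G=Re_L=\frac{10.33\ldots}{\sqrt{Ro(1-Ro)}}$$
for three-dimensional perturbations. For an open set of Taylor–Couette flows, the onset of Taylor vortices is the exact global limit. We also determine the nonlinear induced $\mathcal L^2$-norm near the limit. To our knowledge, these are the first shear flows with $Re_E<Re_L$ whose three-dimensional global limit has been determined. The size of the neighbourhood is an absolute constant, which we do not compute.

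Our functional combines the energy, a quadratic correction, and a term that records the distortion of the mean flow. The same three ingredients appear in the quartic functionals of Darrow, Carlson and Goluskin [10], and the role of the mean flow goes back to Stuart [13]. Here the last two terms are integrals of saturating functions of local amplitudes. This makes the estimates independent of the size of the domain, and they remain valid when the linear decay rate vanishes.

Section II describes the model and states the main theorem. Section III constructs the functionals, and Section IV proves the theorem. Section V treats two examples and Section VI concludes. Two lemmas on the linearized equations are proved in the Appendix.

**Notation:** Real and imaginary parts are $\Re$ and $\Im$. The closed ball with centre $k$ and radius $\ell$ is $B(k,\ell)$. Unless a dependence is indicated, $C$ and $c$ are positive constants independent of the domain, the flow parameters, the solution, and the small numbers $\rho,\varepsilon,\tau$ of Section III.

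## II. PRELIMINARIES

### A. Flow Model

The wall-normal coordinate is $y=x_2\in(-1,1)$. The streamwise and spanwise coordinates are $\xi=(x_1,x_3)\in X=X_1\times X_3$, where each factor is $\mathbb R$ or a circle of any length. Let $\kappa\in[0,1/2]$ be the curvature and $h=1+\kappa y$. The case $\kappa=0$ is a plane channel. If $\kappa>0$ and $X_1$ has length $2\pi/\kappa$, the domain lies between two cylinders, with radial coordinate $h/\kappa$ and angle $\kappa x_1$.

For vector functions of $y$, put $(v,w)=\int_{-1}^1v\cdot\bar w\,h\,dy$ and $|v|^2=(v,v)$. For fields on the whole domain, put $\langle u,v\rangle=\int_X(u,v)\,d\xi$ and $\|u\|^2=\langle u,u\rangle$. Thus, for a field $u$, $|u|$ is a function of $\xi$. Let
$$Ju=(u_2,-u_1,0),\qquad D_1=h^{-1}(\partial_{x_1}+\kappa J),\qquad D_2=\partial_y,\qquad D_3=\partial_{x_3}.$$
In a rotating frame, perturbations of a laminar flow $U(y)e_1$, $U\in C^1[-1,1]$, satisfy
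$$
\begin{gathered}
\partial_tu+\sum_ju_jD_ju+\mathcal Bu+\nabla p=\frac1{Re}\nabla^2u+d,\\
\partial_{x_1}u_1+\partial_y(hu_2)+h\,\partial_{x_3}u_3=0,\qquad u|_{y=\pm1}=0,
\end{gathered}\tag{1}
$$
where $d\in L^2_{\rm loc}L^2$ is the body force and
$$\mathcal Bu=UD_1u+U'u_2e_1-\frac{\kappa U}{h}u_1e_2-Ro\,Ju.$$
The example of [1] has $\kappa=0$ and $U=y$. Define
$$a(u,v)=\frac1{Re}\sum_j\langle D_ju,D_jv\rangle+\langle\mathcal Bu,v\rangle.$$

A *solution* is a Leray–Hopf solution on a finite or infinite time interval. That is, $u$ is real, solenoidal, weakly continuous in $L^2$, and locally in $L^\infty_tL^2\cap L^2_tH_0^1$. It satisfies
$$\frac d{dt}\langle u,v\rangle=-a(u,v)+\sum_j\langle u_ju,D_jv\rangle+\langle d,v\rangle\tag{2}$$
for all solenoidal $v\in H^1_0$. It also satisfies
$$\tfrac12\|u(t)\|^2-\tfrac12\|u(t_0)\|^2\le\int_{t_0}^t\big(-a(u,u)+\langle d,u\rangle\big)\,dt'\tag{3}$$
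for $t_0=0$ and almost every $t_0>0$, and all $t>t_0$. This class contains the strong solutions. For compact $X$, it contains a global solution for every initial datum.

We write $\dot V\le F$ for an integral inequality that holds in the sense of (3). Such an inequality permits only downward jumps, so the usual comparison with scalar differential equations applies.

Let $\hat X\subset\mathbb R^2$ be the set of admissible wavevectors $k=(\alpha,\beta)$. For any $k\in\mathbb R^2$, replacing $(\partial_{x_1},\partial_{x_3})$ by $(i\alpha,i\beta)$ gives a sesquilinear form $a_k$ on
$$\mathcal V_k=\{v\in H^1_0(-1,1)^3:\ i\alpha v_1+(hv_2)'+i\beta hv_3=0\}.$$
A number $\lambda$ is an eigenvalue if $a_k(\phi,\cdot)=\lambda(\phi,\cdot)$ on $\mathcal V_k$ for some nonzero $\phi\in\mathcal V_k$. The *linear decay rate* $s$ is the infimum of $\Re\lambda$ over all eigenvalues and all $k\in\hat X$.

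For $b>0$, set
$$Q_1(w)=b^{-2}\int_{-1}^1|w''-b^2w|^2dy,\qquad Q_2(\theta)=\int_{-1}^1\big(|\theta'|^2+b^2|\theta|^2\big)dy,$$
$$T(b)=\inf_{w\in H^2_0,\ \theta\in H^1_0}\frac{Q_1(w)Q_2(\theta)}{\left|\int\theta\bar w\,dy\right|^2},\qquad Re_*=2\sqrt{\inf_bT(b)}.\tag{4}$$
The number $16\inf T=1707.76\ldots$ is the critical Rayleigh number between rigid plates, so $Re_*=20.66\ldots$ [2]. These decimal values are not used in the proofs.

The *reference flow* has $(Re,Ro,\kappa,U)=(Re_*,\frac12,0,y)$, and its forms are denoted by $a_k^*$. We measure the distance from it by
$$\delta=|Ro-\tfrac12|+\kappa+\|U-y\|_{C^1},\qquad \Delta=\delta+|Re-Re_*|.$$

### B. Stability and Input-to-State Analysis

**Definition 1.** Each of the following properties is required of all solutions of (1), whatever their size.

- **A.** *Global exponential stability:* there are $K,\gamma>0$ such that $\|u(t)\|\le Ke^{-\gamma t}\|u(0)\|$ when $d=0$.
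- **B.** *Finite induced $\mathcal L^2$-norm:* there is $\eta<\infty$ such that $\int_0^t\|u\|^2\le\eta^2\int_0^t\|d\|^2$ for all $t$ when $u(0)=0$.
- **C.** *Exponential ISS:* there are $K,\gamma>0$ such that $\|u(t)\|\le Ke^{-\gamma t}\|u(0)\|+K\operatorname{ess\,sup}_{[0,t]}\|d\|$.

From now on $\eta$ is the least constant in B. The corresponding constant for the linearized equations, their $\mathcal H^\infty$-norm, is $\eta_L$. With the other parameters fixed, $Re_G$ is the infimum of the Reynolds numbers at which A fails, and $Re_L$ is the infimum of those at which $s\le0$.

**Theorem 1.** *For every $M>1$ there are $\delta_0,C_0>0$, depending only on $M$, with the following property. Let $X$ be arbitrary, $\delta\le\delta_0$ and $0<Re\le Re_*+\delta_0$. Put $\sigma=\min(s,\delta_0)$.*

*I) Every solution satisfies*
$$\|u(t)\|\le Me^{-\sigma t}\|u(0)\|+M\int_0^te^{-\sigma(t-t')}\|d(t')\|\,dt'.\tag{5}$$
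*Each of the properties A, B and C holds if and only if $s>0$.*

*II) If $0<s<\delta_0$, then*
$$\eta=\eta_L,\qquad 1/s\le\eta\le M/s.$$

*III) Suppose $X$ is compact, with area $|X|$, and $\|d(t)\|\le D|X|^{1/2}$. With $s_-=\max(-s,0)$, every global solution satisfies*
$$\limsup_{t\to\infty}\,|X|^{-1/2}\|u(t)\|\le C_0\big(s_-^{1/2}+D^{1/3}+D\big).$$

**Remark 1.** By III, all unforced periodic perturbations decay even when $s=0$. Slightly beyond the limit, they all end up with root mean square velocity $O(|s|^{1/2})$. Hence no sustained state of large amplitude exists near onset.

**Remark 2.** For finite-dimensional systems, a strict bound on the linear gain gives the same bound for small signals [14]. Item II holds for forces of every size.

## III. LYAPUNOV AND STORAGE FUNCTIONALS FOR THREE-DIMENSIONAL FLOWS

### A. The Critical Modes

Put $|v|_{1,k}^2=\int(|v'|^2+|k|^2|v|^2)\,dy$, with pointwise norms under the integral. The next two lemmas are proved in the Appendix.

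**Lemma 1.** *There is $k_*=(0,\beta_*)$, $\beta_*>0$, such that the following hold for the reference flow.*

1. *$\Re a_k^*(v,v)\ge c\alpha^2|v|^2$ for all $k$ and $v\in\mathcal V_k$.*
2. *The form $\Re a_k^*$ has a nonzero null vector only for $k=\pm k_*$. At $k_*$ its null space is spanned by a unit vector $\phi_*$.*
3. *For every $\tau>0$, $\Re a_k^*(v,v)\ge c(\tau)|v|_{1,k}^2$ whenever $\operatorname{dist}(k,\{\pm k_*\})\ge\tau/2$.*

**Lemma 2.** *There are $c_0>0$ and a ball $B$ centred at $k_*$ such that, for $k\in B$ and small $\Delta$, there are two pairs $\phi,\psi\in\mathcal V_k\cap H^2$ with $|\phi|=1$ and $(\phi,\psi)$ real. For all $v\in\mathcal V_k$, they satisfy respectively*
$$a_k(\phi,v)=\lambda(\phi,v),\qquad a_k(v,\psi)=\lambda(v,\psi),\qquad(\phi,\psi)=1,\tag{a}$$
$$a_k(\phi,v)+i\omega(\phi,v)=\mu(\psi,v),\qquad a_k(v,\psi)+i\omega(v,\psi)=\mu(v,\phi),\qquad|\psi|=1.\tag{b}$$
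*The vectors, as elements of $H^2$, and the numbers $\lambda\in\mathbb C$, $\omega,\mu\in\mathbb R$ are smooth functions of $(k,Re,Ro,\kappa,U)$, with bounded derivatives up to order three. At $k_*$ and the reference flow, $\phi=\psi=\phi_*$ and $\lambda=\omega=\mu=0$. For either pair, write $v^\perp=v-(v,\phi)\phi$. Then:*

1. *$\Re a_k(v^\perp,v^\perp)\ge c_0|v^\perp|^2$. Every eigenvalue other than $\lambda$ has real part at least $c_0$, and $|\lambda|<c_0$.*
2. *For every $\tau>0$ there are $\Delta(\tau),c(\tau)>0$ such that, if $\Delta\le\Delta(\tau)$ and $k\in\mathbb R^2$ has $\operatorname{dist}(k,\{\pm k_*\})\ge\tau/2$, then $\Re a_k(v,v)\ge c(\tau)|v|^2$. If also $k\in B$, then $\Re a_k(v,v)\ge c_0|v^\perp|^2$.*
3. *$\mu$ has the same sign as $\Re\lambda$. Moreover, $\lambda(0,\beta)$ is real and $\Re\lambda(\alpha,\beta)\ge\lambda(0,\beta)$.*

Pair (a) consists of right and left eigenvectors and will give the decay rate. Pair (b) consists of singular vectors of the resolvent and will give the induced norm. The construction below applies to either pair.

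### B. Structure of the Functionals

Fix a smooth radial function $\chi:\mathbb R^2\to[0,1]$, equal to $1$ on $B(0,1/2)$ and supported in $B(0,1)$. Put $\chi_\ell(k)=\chi((k-k_*)/\ell)$. We use small positive numbers $\rho,\varepsilon,\tau<1$, to be chosen in this order, and always assume
$$5\rho<\beta_*,\qquad B(k_*,\rho)\subset B,\qquad \Delta\le\tau\le\rho/2.\tag{6}$$

Define
$$\vartheta=\psi-\tfrac12\big(1+(\phi,\psi)\big)\phi,\qquad P_kv=v+(v,\phi)\vartheta+(v,\vartheta)\phi.$$
Then $P_k$ is self-adjoint, preserves $\mathcal V_k$, and satisfies $P_k\phi=\psi$. On $B(k_*,\tau)$ we have $\|\vartheta\|_{H^2}\le C\tau$. Let $\mathcal P$ be the Fourier multiplier with symbol $(1-\chi_\tau^2)I+\chi_\tau^2P_k$ near $k_*$, the complex conjugate symbol at the opposite wavevectors, and symbol $I$ elsewhere.

The function $\Re(\phi_{*1}\bar\phi_{*2})$ vanishes at $y=\pm1$. Its integral is $-|\phi_*|_{1,k_*}^2/Re_*\ne0$, so it is not affine. We may therefore fix a real $f\in C_c^\infty(-1,1)$ with
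$$2\int_{-1}^1\Re(\phi_{*1}\bar\phi_{*2})f''\,dy=-1.\tag{7}$$

A smooth, compactly supported family $\zeta(k)\in\mathcal V_k\cap H^2$ defines an *amplitude* $Y=Y[u]$. This is the scalar function on $X$ with $\hat Y(k)=(\hat u(k),\zeta(k))$. We use four amplitudes:

| $Y$ | $\zeta(k)$ |
|---|---|
| $A$ | $\chi_\rho\phi$ |
| $m$ | $\chi(k/4\rho)\,(f',-i\alpha f/h,0)$ |
| $Z_1$ | $\chi_\tau\phi$ |
| $Z_2$ | $\chi_\tau\vartheta/\tau$ |

Here $A$ is the local amplitude of the critical rolls. The real function $m$ measures the local distortion of the mean flow. With $Z=(Z_1,Z_2)$, let
$$g(A,m)=\frac{m|A|^2}{1+|A|^2+m^2},\qquad q_0(Z)=\Re(Z_1\bar Z_2),\qquad q(Z)=\frac{q_0(Z)}{1+|Z|^2}.$$
The candidate functional is
$$V(u)=\frac12\|u\|^2+\int_X\big(\varepsilon g(A,m)+2\tau q(Z)\big)\,d\xi.\tag{8}$$
By Plancherel's theorem, its quadratic part is
$$V_0(u)=\frac12\|u\|^2+2\tau\int_Xq_0(Z)\,d\xi=\frac12\langle u,\mathcal Pu\rangle.\tag{9}$$

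The nonlinear damping will be measured by
$$H(u)=\int_X\Psi(|u|^2)\,d\xi,\qquad\Psi(t)=\frac{t^2}{1+t}.$$
The function $\Psi$ is convex and increasing on $[0,\infty)$. It satisfies
$$\tfrac12\min(t,t^2)\le\Psi(t)\le\min(t,t^2),\qquad\Psi(\ell t)\le\max(\ell,\ell^2)\Psi(t).$$

### C. Estimates for the Amplitudes

A *filter* is a Fourier multiplier in $\xi$ with a smooth, compactly supported, operator-valued symbol $S(k)$. It acts by convolution over $\mathbb R^2$ with a Schwartz kernel, functions on $X$ being extended periodically. If $S$ is supported in a ball of radius $\ell$, rescaling and three integrations by parts bound the $L^1$ norm of the kernel by
$$C\sum_{j=0}^3\ell^j\sup\|\nabla_k^jS\|.\tag{10}$$
We call a filter *bounded* if this $L^1$ norm is at most $C$.

Test (2) with the translates of the inverse Fourier transform of $\zeta$, periodized where necessary. These fields are solenoidal, and we obtain
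$$
\begin{gathered}
\partial_tY=Y^L+Y^N+Y[d],\\
\hat Y^L=-a_k(\hat u,\zeta),\qquad \hat Y^N=\sum_j(\widehat{u_ju},D_j\zeta).
\end{gathered}\tag{11}
$$
Since $\zeta\in H^2\subset W^{1,\infty}$, we can integrate by parts in $a_k(\hat u,\zeta)$. By (10), for each of the four amplitudes, $Y$ and $Y^L$ are bounded filters of the $L^2_y$-valued function $u$. Likewise, $Y^N$ is a bounded filter of the $L^1_y$-valued function $u\otimes u$.

The periodized kernels are bounded and integrable, so $Y^N$ is locally in $L^\infty_tL^2(X)$. Thus each amplitude is absolutely continuous in time with values in $L^2(X)$, even for a weak solution.

Let $u^c$ be twice the real part of the field with Fourier transform $\hat A\phi$. Put
$$r=u-u^c,\qquad u^0=2\Re(A\phi_*),\qquad u^1=(u^c-u^0)/\rho.$$
Since $\phi-\phi_*=O(\rho)$ on $B(k_*,\rho)$, both $u^0$ and $u^1$ are bounded filters of $u$.

Only a fixed finite number of bounded filters occurs in this section. Adding the norms of their kernels and normalizing gives a probability density $\mathcal K$ on $\mathbb R^2$ such that $C\mathcal K$ dominates every one of them. The density depends on $\rho$ and $\tau$, but the constant does not. Define
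$$E=\mathcal K*\big(|u|^2+|u^0|^2+|u^1|^2\big),\qquad R=(\mathcal K*|r|^2)^{1/2},\qquad N=\min(E,E^{1/2}).$$
The Cauchy–Schwarz inequality gives $|u^0|^2+|u^1|^2\le C\mathcal K*|u|^2$. Jensen's inequality and Fubini's theorem then give
$$\int_X\Psi(|u^1|^2)\le CH,\qquad\int_XN^2\le CH,\qquad\int_XR^2=\|r\|^2.\tag{12}$$

**Lemma 3.** *For $Y\in\{A,Z_1,Z_2\}$, pointwise on $X$,*
$$|Y|+|Y^L|+|Y[\mathcal Pu]|\le CE^{1/2},\qquad|Y^N|\le CE^{1/2}R.$$
*Moreover, $m[\mathcal Pu]=m$ and*
$$|m|+|m^L|\le CR,\qquad\big|m^N+|A|^2\big|\le C\big(\rho E+E^{1/2}R\big).$$

*Proof.* The first bound is the Cauchy–Schwarz inequality for bounded filters.

The Fourier support of $u^c\otimes u^c$ lies in $B(0,2\rho)\cup B(\pm2k_*,2\rho)$. By (6), this set does not meet $B(k_*,\rho)$. Hence $Y^N$ is a bounded filter of $u\otimes u-u^c\otimes u^c$. The $L^1_y$ norm of this difference is at most $C|r|(|u|+|u^c|)$, which proves the second bound.

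The symbol of $m$ is supported in $B(0,4\rho)$. There $\hat u=\hat r$ and $\mathcal P$ is the identity. This proves the statements about $m$ and $m^L$.

In $m^N$, replacing $u\otimes u$ by $u^c\otimes u^c$ costs at most $CE^{1/2}R$. Replacing the latter by $u^0\otimes u^0$ costs at most $C\rho E$. Since $|k|+\kappa\le5\rho$ on the support, the filter defining $m^N$ differs from
$$u\otimes u\longmapsto\chi(-i\nabla_\xi/4\rho)\int u_1u_2f''\,dy$$
by $\rho$ times a bounded filter. Finally,
$$u_1^0u_2^0=2|A|^2\Re(\phi_{*1}\bar\phi_{*2})+2\Re(A^2\phi_{*1}\phi_{*2}).$$
The cutoff equals $1$ on the Fourier support of $|A|^2$, and $0$ on those of $A^2$ and $\bar A^2$. The last bound now follows from (7). ∎

### D. Dissipation Inequalities

The next result shows that a condition on the critical modes of the linearization gives a dissipation inequality for all solutions of (1). We write $\nabla V$ for the gradient in real $L^2$.

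**Proposition 1.** *Let $M_1>1$. There are $\rho,\varepsilon,c_*>0$ such that, for every sufficiently small $\tau$, there is $\Delta_1\in(0,\tau]$ with the following property. For $\Delta\le\Delta_1$, any $X$, and either pair in Lemma 2,*
$$M_1^{-2}\|u\|^2\le2V(u)\le M_1^2\|u\|^2,\qquad\|\nabla V(u)\|\le M_1\|u\|.\tag{13}$$

*(a) Suppose $-\sqrt\tau\le\sigma\le\Delta_1$ and $\sigma\le\Re\lambda$ on $\hat X\cap B(k_*,\tau)$. Then the functional built from pair (a) satisfies*
$$\dot V\le-2\sigma V-c_*H+M_1\|u\|\|d\|.\tag{14}$$

*(b) Suppose $0<\nu\le\Delta_1$ and $\nu\le\mu$ on $\hat X\cap B(k_*,\tau)$. Then the functional built from pair (b) satisfies*
$$\dot V\le-\frac\nu2\|u\|^2+\frac1{2\nu}\|d\|^2.\tag{15}$$

*Proof.* Regard $g$ and $q$ as functions of real variables. They have bounded second derivatives and vanish at the origin together with their gradients. Hence $V$ is $C^1$ on $L^2$, and
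$$\big|V-\tfrac12\|u\|^2\big|\le C(\varepsilon+\tau)\|u\|^2,\qquad\|\nabla V-u\|\le C(\varepsilon+\tau)\|u\|.$$
This proves (13) for small $\varepsilon$ and $\tau$.

Apply (3) to the first term of (8), and the chain rule and (11) to the second. The definition of $\mathcal P$ gives
$$-a(u,u)+2\tau\int_X\nabla q_0\cdot Z^L=-a(u,\mathcal Pu).$$
Therefore
$$\dot V\le-a(u,\mathcal Pu)+\varepsilon I_1+2\tau I_2+\langle\nabla V,d\rangle,\tag{16}$$
where
$$I_1=\int_X\big(g_m\,(m^L+m^N)+\nabla_Ag\cdot(A^L+A^N)\big),$$
$$I_2=\int_X\big(\nabla(q-q_0)\cdot Z^L+\nabla q\cdot Z^N\big).$$

*Step 1: the mean-flow term.* Direct differentiation gives
$$|g_m|\le\min(1,|A|^2),\qquad|\nabla_Ag|\le2\min(1,|m|)\min(1,|A|).\tag{17}$$
With $x=m^2/(1+|A|^2)$, we also have
$$|A|^2g_m=\Psi(|A|^2)\frac{1-x}{(1+x)^2}\ge\Psi(|A|^2)(1-3x)\ge\Psi(|A|^2)-3m^2.$$
Lemma 3 now yields
$$g_m(m^L+m^N)\le-\Psi(|A|^2)+C(R^2+NR+\rho N^2),$$
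$$|\nabla_Ag|\,|A^L|\le CR\min(1,E^{1/2})E^{1/2}=CNR,$$
$$|\nabla_Ag|\,|A^N|\le C\min(1,E^{1/2})E^{1/2}R=CNR.$$
From $u=u^0+\rho u^1+r$, the bound $|u^0|\le C|A|$, and (12),
$$H\le C\int_X\Psi(|A|^2)+C\rho^2H+C\|r\|^2.$$
None of these constants depends on $\rho$. We can thus fix $\rho$ so small that (12) and Young's inequality give
$$I_1\le-c_2H+C\|r\|^2\tag{18}$$
for some $c_2>0$.

*Step 2: the saturation errors.* We have
$$|\nabla q|\le C\min(1,|Z|),\qquad|\nabla(q-q_0)|\le C\min(|Z|,|Z|^3),\qquad|q-q_0|\le\min(|Z|^2,|Z|^4).$$
Put $\mathcal D=H+\|r\|^2$. By Lemma 3 and (12),
$$|I_2|\le C\int_X(N^2+NR)\le C\mathcal D.\tag{19}$$

Let $W=V-V_0=\int_X(\varepsilon g+2\tau(q-q_0))$. Since $|g|\le|m|\min(1,|A|^2)$, its integrand is bounded by $C(NR+N^2)$. The gradient of the integrand is bounded by $C(N+R)$. Pairing that gradient with the amplitudes of $\mathcal Pu$ gives at most $C(NR+N^2)$, by (17) and Lemma 3. Bounded filters are bounded on $L^2$, so
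$$|W|+\|\nabla W\|^2+|\langle\nabla W,\mathcal Pu\rangle|\le C\mathcal D.$$
Since $\nabla V=\mathcal Pu+\nabla W$, it follows that
$$|V-V_0|+\big|\|\nabla V\|^2-\|\mathcal Pu\|^2\big|\le C\mathcal D.\tag{20}$$

*Step 3: the linear term.* For a self-adjoint operator $P$, put
$$F(v;P)=\sigma(v,Pv)\ \text{ in case (a)},\qquad F(v;P)=\frac\nu2\big(|Pv|^2+|v|^2\big)\ \text{ in case (b)}.$$
We claim that, for $k\in\hat X$, $v=\hat u(k)$, and $P$ the symbol of $\mathcal P$,
$$\Re a_k(v,Pv)\ge F(v;P)+c_1|\hat r(k)|^2,\tag{21}$$
where $c_1>0$ depends only on $\rho$. By conjugation we may assume $\beta\ge0$. Then $\hat r=v-\chi_\rho(v,\phi)\phi$. Thus $|\hat r|\le|v|$ everywhere, and $\hat r=v^\perp$ on $B(k_*,\rho/2)$.

First let $|k-k_*|\le\tau$ and take $P=P_k$. Consider the Hermitian form
$$G(v,w)=\tfrac12\big[a_k(v,Pw)+\overline{a_k(w,Pv)}\big]-G_0(v,w),$$
where $G_0=\Re\lambda\,(v,Pw)$ in case (a), and $G_0=\frac\mu2[(Pv,Pw)+(v,w)]$ in case (b). Set $v=\phi$ and use $P\phi=\psi$. The bracket in $G$ becomes $(\lambda+\bar\lambda)(\psi,w)$ in case (a). In case (b) the terms containing $\omega$ cancel, and it becomes $\mu(\psi,Pw)+\mu(\phi,w)$.

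In both cases $G(\phi,w)=0$ for all $w$, so $G(v,v)=G(v^\perp,v^\perp)$. Now $Pv^\perp=v^\perp+(v^\perp,\vartheta)\phi$, $|a_k(v^\perp,\phi)|\le C|v^\perp|$, and $|\vartheta|+|\lambda|+|\mu|\le C\tau$. Lemma 2(1) gives
$$G(v,v)\ge(c_0-C\tau)|v^\perp|^2.$$
By hypothesis, $G_0(v,v)\ge F(v;P_k)$. This proves (21) with $P_k$ in place of $P$.

Next let $|k-k_*|\ge\tau/2$ and take $P=I$. With the constants of Lemma 2(2), choose
$$\Delta_1\le\min\{\tau,\ \Delta(\tau),\ \Delta(\rho),\ c(\tau)/2,\ c_0\}.\tag{22}$$
Then $F(v;I)\le\Delta_1|v|^2\le\frac12\Re a_k(v,v)$. Moreover, $\Re a_k(v,v)$ is at least $c_0|v^\perp|^2$ inside $B(k_*,\rho/2)$, and at least $c(\rho)|v|^2$ outside. This proves (21) with $I$ in place of $P$, with $c_1$ independent of $\tau$.

The left side of (21) is linear in $P$ and the right side is convex in $P$. The claim therefore also holds on the annulus where $\mathcal P$ interpolates between $P_k$ and $I$.

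*Step 4: choice of constants.* Integrate (21) over $\hat X$ and use (20). Since $|\sigma|,\nu\le\sqrt\tau$,
$$a(u,\mathcal Pu)\ge\mathcal F+c_1\|r\|^2-C\sqrt\tau\,\mathcal D.$$
Here $\mathcal F=2\sigma V$ in case (a), and $\mathcal F=\frac\nu2(\|\nabla V\|^2+\|u\|^2)$ in case (b). Together with (16), (18) and (19), this gives
$$\dot V\le-\mathcal F-(c_1-C\varepsilon-C\sqrt\tau)\|r\|^2-(\varepsilon c_2-C\sqrt\tau)H+\langle\nabla V,d\rangle.$$
Fix $\varepsilon$ small enough for (13), with $C\varepsilon\le c_1/2$, and put $c_*=\varepsilon c_2/2$. For all sufficiently small $\tau$,
$$\dot V\le-\mathcal F-c_*H+\langle\nabla V,d\rangle.$$
In case (a), this and (13) give (14). In case (b), we use $\langle\nabla V,d\rangle\le\frac\nu2\|\nabla V\|^2+\frac1{2\nu}\|d\|^2$ to obtain (15). ∎

## IV. EXACT CONDITIONS FOR STABILITY AND INPUT-STATE PROPERTIES

*Proof of Theorem 1.* Apply Proposition 1 with $M_1=M^{1/3}$. Fix $\tau$ so small that $\sqrt\tau\le c_*/(8M_1^4)$, and that $|\lambda|\le C\tau\le\sqrt\tau$ on $B(k_*,\tau)$. Take $\Delta_1$ as in (22) and let $\delta_0\le\Delta_1/2$. We first establish (14) for the whole range of Reynolds numbers.

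Suppose $Re\le Re_*-\Delta_1/2$. Apply Lemma 1 and the comparison (27) of Appendix B at the Reynolds number $Re_*$, and then add the excess viscosity. This gives
$$\Re a_k(v,v)\ge(c\Delta_1-C\delta)|v|_{1,k}^2\ge2\delta_0|v|^2,$$
provided $\delta_0$ is small enough. Hence $s\ge2\delta_0$ and $\sigma=\delta_0$. Since $H\le\|u\|^2$, the energy $V=\frac12\|u\|^2$ satisfies (13) and (14), with $\delta_0$ in place of $c_*$.

Otherwise $\Delta\le\Delta_1$. By Lemma 2 and (22), all eigenvalues have real part at least $\Delta_1$, except possibly $\lambda(k)$ for $k\in B(k_*,\tau)$ and their conjugates at $-k$. Thus $\sigma\ge-\sqrt\tau$, and Proposition 1(a) applies. We also see that
$$s<\delta_0\quad\Longrightarrow\quad s=\min\{\Re\lambda(k):k\in\hat X\cap B(k_*,\tau)\}.\tag{23}$$

I) By (13) and (14), $\sqrt{2V}$ is bounded by the solution of $z'=-\sigma z+M_1^2\|d\|$ with the same initial value. This proves (5). If $s>0$, properties A and C follow at once, and Young's convolution inequality gives $\eta\le M/\sigma$.

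For the converse, multiply smooth data and forces by a small number $\epsilon$. On any fixed time interval there is a strong solution for small $\epsilon$, and $u/\epsilon$ converges in $C_tL^2$ to the solution of the linearized equations. The estimates in A, B and C are homogeneous, so they pass to the linearization. In particular, $\eta_L\le\eta$.

Let $s<\delta_0$, and let $k$ attain the minimum in (23). The linearized equations have the free solution $e^{-\lambda t+ik\cdot\xi}\phi$. Their response from rest to the force $e^{-it\Im\lambda+ik\cdot\xi}\phi$ has amplitude $\int_0^te^{-st'}dt'$. If $X$ is not compact, we use wave packets concentrating at $k$; by continuity of $\lambda$ and $\phi$, these reproduce the same ratios of norms on any finite time interval. Consequently A, B and C all fail if $s\le0$, and $\eta_L\ge1/s$ if $0<s<\delta_0$.

II) We have shown that $1/s\le\eta_L\le\eta\le M/s$. Take pair (b) at any $k\in\hat X\cap B(k_*,\tau)$. By Lemma 2(3), $\mu(k)>0$. The linear response from rest to the force $\mu e^{i\omega t+ik\cdot\xi}\psi$ is $e^{i\omega t+ik\cdot\xi}\phi$ minus a free solution, which decays exponentially by I. Since $|\phi|=|\psi|=1$, we get $\eta_L\ge1/\mu(k)$, again using wave packets if necessary.

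Thus $\nu=1/\eta_L$ satisfies $\nu\le\mu(k)$ for all these $k$, and $\nu\le s<\Delta_1$. Integrating (15) from $u(0)=0$ and using $V\ge0$ gives $\eta\le1/\nu=\eta_L$.

III) Jensen's inequality gives $H/|X|\ge\Psi(\|u\|^2/|X|)$. By (13) and (14), $(2V/|X|)^{1/2}$ is bounded by a solution of
$$z'=s_-z-c'\frac{z^3}{1+z^2}+M_1^2D.$$
In the first range of Reynolds numbers, $c'=\delta_0/M_1^4$ and $s_-=0$. In the second, $c'=c_*/M_1^4$ and $s_-\le\sqrt\tau\le c'/8$. Since $z^3/(1+z^2)\ge\frac12\min(z,z^3)$, the right side is negative whenever $z$ exceeds a constant, depending only on $M$, times $s_-^{1/2}+D^{1/3}+D$. This proves III. ∎

When the spanwise period is large enough to admit the critical rolls, Theorem 1 locates the global limit.

**Corollary 1.** *There is an absolute constant $\delta_1>0$ with the following property. Suppose $\delta\le\delta_1$, and $X_3$ is $\mathbb R$ or a circle of length at least $1/\delta_1$. Then, for every $X_1$,*
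$$Re_G=Re_L.$$
*This number is the least Reynolds number at which the linearized equations have a steady mode with wavevector $(0,\beta)\in\hat X$. Properties A, B and C hold for every $Re<Re_L$ and fail at $Re_L$.*

*Proof.* Take $M=2$ and $\delta_1\le\delta_0$. When $\delta=0$ and $Re=Re_*+\delta_0$, the form $a_{k_*}$ is Hermitian and negative at $\phi_*$. Hence $\lambda(k_*)<0$. For small $\delta_1$, the set $\hat X$ contains a point $(0,\beta)$ close to $k_*$. By continuity,
$$\ell(Re)=\min\{\lambda(0,\beta):(0,\beta)\in\hat X\cap B(k_*,\tau)\}$$
is then negative at $Re_*+\delta_0$.

We know that $s>0$ for $Re\le Re_*-\Delta_1/2$. On $[Re_*-\Delta_1/2,\,Re_*+\delta_0]$ the function $\ell$ is continuous. By (23) and Lemma 2(3), $s\le0$ there if and only if $\ell\le0$. So $Re_L$ is the first zero of $\ell$, and Theorem 1(I) gives the remaining claims. ∎

## V. EXAMPLES

### A. Rotating Couette Flow

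Let $\kappa=0$, $U=y$ and $|Ro-\frac12|\le\delta_1$, and take $X_3$ as in Corollary 1. For streamwise constant fields,
$$\mathcal Bu=(1-Ro)u_2e_1+Ro\,u_1e_2.$$
The substitution $u_1=\sqrt{(1-Ro)/Ro}\;\tilde u_1$ turns the steady linear problem into the problem with rotation number $1/2$ and Reynolds number $2Re\sqrt{Ro(1-Ro)}$. That problem is Hermitian. By (4), it first has a solution of wavenumber $\beta$ when its Reynolds number is $2\sqrt{T(|\beta|)}$. Corollary 1 gives
$$Re_G=\min_{(0,\beta)\in\hat X,\ \beta>0}\sqrt{\frac{T(\beta)}{Ro(1-Ro)}}.$$
For $X_3=\mathbb R$ this becomes
$$Re_G=Re_L=\frac{Re_*}{2\sqrt{Ro(1-Ro)}}.\tag{24}$$

The Coriolis force does no work, so in this case $Re_E=Re_*$ for every $Ro$. If $Ro\neq1/2$, there is thus an interval $Re_E<Re<Re_L$ in which the energy can grow transiently. Properties A, B and C hold throughout this interval.

Restricting the wavevectors can only increase $s$. Below the value (24), the three properties therefore hold in every periodic box, with constants independent of the box. Adding a small Poiseuille component to $U$ preserves the equality $Re_G=Re_L$.

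### B. Taylor–Couette Flow

Let $\kappa>0$, let $X_1$ have length $2\pi/\kappa$, and take $U=(h-h^{-1})/(2\kappa)$. The frame rotates with angular velocity $-Ro/2$. In the inertial frame the fluid has angular velocity $\frac12(1-Ro-h^{-2})$, so this is the exact circular Couette flow.

The radius ratio is $\varrho=(1-\kappa)/(1+\kappa)$. Write the ratio of the outer to the inner angular velocity as $\varrho^\gamma$. Then
$$1-Ro=\frac{\varrho^2-\varrho^\gamma}{(1-\kappa)^2(1-\varrho^\gamma)}.$$
As $\kappa\to0$, we have $U\to y$ in $C^1$ and $Ro\to2/\gamma$, uniformly for $\gamma$ near $4$. Hence there is $\delta_2>0$ such that Corollary 1 applies whenever
$$1-\delta_2<\varrho<1,\qquad\varrho^{4+\delta_2}<\frac{\Omega_{\rm outer}}{\Omega_{\rm inner}}<\varrho^{4-\delta_2},$$
for infinite cylinders or a sufficiently long axial period. In this region, every three-dimensional perturbation of finite energy decays exponentially at every Reynolds number below the onset of steady axisymmetric Taylor vortices. Uniformity in the periods is needed here, because the circumference $2\pi/\kappa$ diverges as the gap narrows.

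## VI. CONCLUSIONS AND FUTURE WORK

### A. Conclusions

For an open set of rotating shear flows, we replaced the sufficient conditions of [1] for streamwise constant perturbations by a necessary and sufficient condition for three-dimensional perturbations. For these flows the linearization determines the global stability limit. Close to that limit, it also determines the nonlinear decay rate and the induced $\mathcal L^2$-norm exactly.

### B. Future Work

We have no numerical value for $\delta_1$, and the value implicit in the proof is presumably small. The largest interval of rotation numbers on which (24) holds remains unknown. It is not expected to be all of $(0,1)$, since non-laminar equilibria have been computed at and near $Ro=0$ [15], whereas (24) diverges there. For fixed amplitudes, the dissipation inequalities are convex constraints on the density in (8). Optimizing this density may give explicit intervals.

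## APPENDIX

### A. Proof of Lemma 1

That streamwise constant fields attain the energy limit of Couette flow is classical [2], [16]. We give a proof because we need a quantitative version and the uniqueness of the critical wavenumber. In this subsection $\|\cdot\|_2$ is the norm of $L^2(-1,1)$.

*Reduction.* Let $b=|k|>0$, $w=v_2$ and $\theta=(\beta v_1-\alpha v_3)/b$. The pair $(w,\theta)$ ranges over $H_0^2\times H_0^1$, and $v_1=i\alpha w'/b^2+\beta\theta/b$. We have $|v|_{1,k}^2=Q_1(w)+Q_2(\theta)$ and
$$Re_*\,\Re a_k^*(v,v)=Q_1(w)+Q_2(\theta)+Re_*\,\Re\int\Big(\frac\beta b\theta+\frac{i\alpha}{b^2}w'\Big)\bar w\,dy.\tag{25}$$

Put $T_*=\inf T$. The trial functions $w=(1-y^2)^2$ and $\theta=1-y^2$, with $b^2=5/2$, give $T_*\le2954/27$. Hence $Re_*<21$ and $t_*:=16T_*/\pi^4<18$.

Expand $w=\sum_{n\ge1}w_n\sin(n\pi(y+1)/2)$ and set $z=4b^2/\pi^2$. Then
$$
\begin{gathered}
Q_1(w)-T_*\sup_\theta\frac{|\int\theta\bar w|^2}{Q_2(\theta)}=\frac{\pi^2}{4z}\sum_nd_n|w_n|^2,\\
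d_n=(n^2+z)^2-\frac{t_*z}{n^2+z},
\end{gathered}\tag{26}
$$
where the two terms of $d_n$ correspond to the two terms on the left. The same expansion shows $T(b)\ge(\pi^2/4+b^2)^3/b^2$. By continuity in $b$ and compact embedding, $T_*$ is attained by some $b,w,\theta$. For $n\ge2$,
$$\frac{t_*z}{(n^2+z)^3}\le\frac{4t_*}{27n^4}<\frac16,$$
so $d_n\ge\frac56(n^2+z)^2$.

*Item 1.* Split $w$ and $\theta$ into even and odd parts. Put $p_e^2=Q_1(w_e)$ and $r_e^2=Q_2(\theta_e)$, and define $p_o,r_o$ in the same way. Odd functions contain only even indices $n$. By (4) and the last estimate,
$$Re_*\Big|\int\theta_e\bar w_e\Big|\le2p_er_e,\qquad Re_*\Big|\int\theta_o\bar w_o\Big|\le\frac2{\sqrt6}p_or_o.$$

Wirtinger's inequality gives $\|w''\|_2\ge\pi\|w'\|_2$ for $w\in H_0^2$. Therefore
$$Q_1(w)\ge\frac{\pi^2+2b^2}{b^2}\|w'\|_2^2\ge\frac{2\sqrt2\pi}b\|w'\|_2^2.$$
Also $\|w_o\|_2\le\|w_o'\|_2/\pi$. Integration by parts then gives
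$$\frac{Re_*}b\Big|\int w'\bar w\Big|\le\frac{2Re_*}b\|w_e'\|_2\|w_o\|_2\le2\gamma_0p_ep_o,\qquad\gamma_0=\frac{21}{2\sqrt2\pi^2}<0.76.$$
Consequently, (25) is at least
$$\Big(r_e-\frac{|\beta|}bp_e\Big)^2+\Big(r_o-\frac{p_o}{\sqrt6}\Big)^2+\frac{\alpha^2}{b^2}p_e^2+\frac56p_o^2-2\gamma_0\frac{|\alpha|}bp_ep_o.$$
Since $\gamma_0^2<5/6$, this is at least
$$c\,\frac{\alpha^2}{b^2}\big(p_e^2+r_e^2+p_o^2+r_o^2\big)\ge c\alpha^2|v|^2.$$
For $k=0$ we have $v_2=0$, and the form is positive definite.

*Item 2.* By the preceding estimate, a null vector has $\alpha=0$ and even $w,\theta$. For given $w$, the minimum of (25) over $\theta$ is attained at a unique $\theta$ and equals (26). For even $w$, only odd $n$ occur, and the condition $w'(\pm1)=0$ reads $\sum nw_n=0$. The Cauchy–Schwarz inequality gives
$$\sum_nd_n|w_n|^2\ge\Phi(z)|w_1|^2,\qquad\Phi=d_1+\frac1S,\qquad S=\sum_{n=3,5,\ldots}\frac{n^2}{d_n}.$$
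For each $w_1$, equality holds for exactly one admissible $w$, namely the one with $w_n=-nw_1/(Sd_n)$ for $n\geq3$. Hence $\Phi\ge0$. Its zeros correspond exactly to the critical wavenumbers, and each has a one-dimensional null space. There is a zero because $T_*$ is attained.

It remains to show that $\Phi$ is strictly convex. We have $d_n''\ge2$ for all $n$. For $n\ge3$ we have $0<d_n'\le2(n^2+z)$, and so
$$0<\frac{d_n'}{d_n}\le L:=\frac{12}{5(9+z)}.$$
Termwise differentiation gives $S''\le2L^2S$. Also $1/S\le d_3/9\le(9+z)^2/9$. Therefore
$$\Phi''\ge2-\frac{S''}{S^2}\ge2-\frac{2L^2}S\ge2-\frac{32}{25}>0.$$
A nonnegative strictly convex function has at most one zero.

*Item 3.* Let $\Lambda(k)$ be the supremum of $-\Re\int v_1\bar v_2\,dy$ over $v\in\mathcal V_k$ with $|v|_{1,k}\le1$. It is attained, and Items 1 and 2 give $\Lambda(k)<1/Re_*$ for $k\ne\pm k_*$. The parametrization by $(w,\theta)$ shows that $\Lambda$ is continuous for $k\ne0$.

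Clearly $\Lambda(k)\le|k|^{-2}$. Incompressibility gives $\|v_2\|_2\le C|k|\|v\|_2$, so also $\Lambda(k)\le C|k|$. Thus $\Lambda$ is bounded away from $1/Re_*$ outside any neighbourhood of $\pm k_*$. ∎

### B. Proof of Lemma 2

*Construction.* Let $L_k$ be the differential expression associated with $a_k$, and $L_k^\dagger$ its formal adjoint. Consider
$$\mathcal T(v,p)=(L_kv+\nabla_kp,\ \operatorname{div}_kv)$$
as a map from $(H^2\cap H_0^1)^3\times H^1$ to $(L^2)^3\times H^1$. It depends smoothly on $k$ and on the flow parameters, as does the map formed with $L_k^\dagger$.

At $k_*$ and the reference flow, these two maps coincide. They are compact perturbations of the Stokes system, which is an isomorphism because $k_*\ne0$. So $\mathcal T$ is Fredholm of index zero. By Lemma 1, its kernel is spanned by $\phi_*$ with its pressure. Since $a^*_{k_*}$ is Hermitian, $(\phi_*,0)$ is not in its range. Hence the bordered map
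$$(v,p,z)\longmapsto\big(\mathcal T(v,p)-(z\phi_*,0),\ (v,\phi_*)\big),\qquad z\in\mathbb C,$$
is an isomorphism.

The implicit function theorem now gives smooth right and left eigenvectors near $\phi_*$. Pairing their equations shows that they belong to the same $\lambda$. Normalizing them gives (a).

For (b), consider the following equations for solenoidal $\phi,\psi$, with $\omega,\mu\in\mathbb R$ and $\tilde\mu\in\mathbb C$:
$$(L_k+i\omega)\phi+\nabla_kp=\mu\psi,\qquad(L_k^\dagger-i\omega)\psi+\nabla_k\tilde p=\tilde\mu\phi,$$
$$(\phi,\phi_*)=1,\qquad|\psi|^2=|\phi|^2,\qquad\Im(\psi,\phi)=0.$$
Denote variations at the reference point by dots. The linearized normalizations prescribe $(\dot\phi,\phi_*)$ and $(\dot\psi-\dot\phi,\phi_*)$. The linearized system therefore consists of two copies of the bordered map, with $z=\dot\mu-i\dot\omega$ and $z=\dot{\tilde\mu}+i\dot\omega$. The real implicit function theorem applies. Pairing the two equations gives $\mu|\psi|^2=\overline{\tilde\mu}|\phi|^2$, so $\tilde\mu=\mu$. Dividing both vectors by $|\phi|$ gives (b).

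In the rest of the proof we shrink the neighbourhood and decrease $c_0$ as needed.

*Item 1.* Near $k_*$, the space $\mathcal V_k$ is parametrized smoothly by $(v_1,v_2)\in H_0^1\times H_0^2$. At the reference point, $\Re a_k(v,v)+|(v,\phi)|^2$ is positive definite and is a compact perturbation of a coercive form. It is therefore coercive, and remains so nearby. This gives the first assertion.

If $v$ is an eigenvector with eigenvalue $\lambda'\ne\lambda$, then $v^\perp\ne0$ for pair (a). Testing with $v^\perp$ gives $\lambda'|v^\perp|^2=a_k(v^\perp,v^\perp)$, so $\Re\lambda'\ge c_0$.

*Item 2.* First consider the reference flow and $k\in B$. For $\alpha=0$ the form is Hermitian, so local uniqueness gives $\psi=\phi$ for both pairs. Hence $|\psi-\phi|\le C|\alpha|$, and (a) or (b) gives $|a_k^*(\phi,v^\perp)|\le C|\alpha||v^\perp|$. The same bound holds for $a_k^*(v^\perp,\phi)$, because
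$$a_k^*(v,w)-\overline{a_k^*(w,v)}=2i\alpha(yv,w).$$
Expand $v=(v,\phi)\phi+v^\perp$ and use $\Re a_k^*(\phi,\phi)\ge0$. This gives
$$\Re a_k^*(v,v)\ge c|v^\perp|^2-C\alpha^2|v|^2.$$
By Lemma 1(1), it follows that $|v^\perp|^2\le C\,\Re a_k^*(v,v)$ throughout $B$.

For a nearby flow and any $k$, the map $v\mapsto\tilde v=(v_1,hv_2,hv_3)$ takes $\mathcal V_k$ onto the corresponding space for $\kappa=0$. We have
$$\Re a_k(v,v)=\frac1{Re}\sum_j|D_jv|^2+\Re\int(hU'-\kappa U)v_1\bar v_2\,dy.$$
Poincaré's inequality therefore gives, uniformly in $k\in\mathbb R^2$,
$$\big|\Re a_k(v,v)-\Re a_k^*(\tilde v,\tilde v)\big|\le C\Delta|\tilde v|_{1,k}^2.\tag{27}$$

Let $\operatorname{dist}(k,\{\pm k_*\})\ge\tau/2$, and let $\Delta$ be small in terms of $\tau$. Lemma 1(3) gives $\Re a_k(v,v)\ge\frac12\Re a_k^*(\tilde v,\tilde v)$, and the first bound follows. If $k\in B$, let $\tilde v^\perp$ be the projection defined by the reference flow at the same $k$. Then
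$$|v^\perp|^2\le C|\tilde v^\perp|^2+C\Delta^2|\tilde v|^2\le C\,\Re a_k^*(\tilde v,\tilde v),$$
as soon as $\Delta^2$ is smaller than the constant in Lemma 1(3). The last $C$ is independent of $\tau$, which proves the second bound.

*Item 3.* Test the first equation of (b) with the left eigenvector $\psi^{a}$ from (a). This gives
$$(\lambda+i\omega)(\phi,\psi^a)=\mu(\psi,\psi^a).$$
Both inner products are close to $1$, so $\Re\lambda$ and $\mu$ have the same sign.

The map $v\mapsto(\bar v_1,\bar v_2,-\bar v_3)$ takes eigenvectors at $(\alpha,\beta)$ to eigenvectors at $(-\alpha,\beta)$ and conjugates the eigenvalue. By Item 1, $\lambda(-\alpha,\beta)=\overline{\lambda(\alpha,\beta)}$. So $\lambda(0,\beta)$ is real and $\Re\lambda$ is even in $\alpha$.

For the reference flow, $\lambda(k_*)=0$ and $\Re\lambda(\alpha,\beta_*)\ge c\alpha^2$ by Lemma 1(1). Hence $\partial_\alpha^2\Re\lambda>0$ at the reference point, and by continuity in a neighbourhood of it. An even convex function has its minimum at $\alpha=0$. ∎
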